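# On-line and Batch Nonlinear Gradient Descent: Only Nearly Euclidean Norms Have a Link Function for Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear gradient descent is universal on-line: whenever a pair of dual norms allows dimension-free relative loss bounds, some link function provides them. We ask when the same update also learns from a batch, by running in continuous time on the training loss. We show that one link function can do both only if the geometry is nearly Euclidean. In every other Banach space, each link with a dimension-free relative loss bound has, on some convex Lipschitz problem, constant excess risk along its entire batch trajectory, whatever the sample size. Exponentiating the potential of an on-line link gives a batch link that recovers the on-line rate by early stopping, and we show that this exponential is necessary. If the stopping time is fixed in advance, the best rate over all links is an inverse power of the logarithm of the sample size. The lower bounds use a Ramsey theorem to make an arbitrary link radial on a copy of $\ell_q$.

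## 1 Introduction

This paper compares on-line and batch learning with nonlinear gradient descent, for general pairs of dual norms and general link functions. Warmuth and Jagota [WJ97] studied this algorithm, also known as mirror descent, in discrete time (DT) and continuous time (CT). They traced the dual norms in its relative loss bounds to a term that vanishes in CT, proved convergence of the loss in the batch setting, and proposed classifying learning algorithms by their link functions. We show that the norms return in CT once we ask whether the batch update generalizes.

We use the following model. Fix an infinite-dimensional Banach space $Y$. Gradients lie in a finite-dimensional subspace $E\subset Y$, and weights $\omega$ lie in the dual space $E^*$. A bound is *dimension-free* if it does not depend on $E$. A *problem* consists of a distribution of examples $z$ and a loss $\ell(\omega,z)$, convex on $E^*$, whose subgradients have norm at most 1. Given $m$ independent examples, write

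$$L(\omega)=\frac1m\sum_{i=1}^m\ell(\omega,z_i),\qquad R(\omega)=\mathbf E\,\ell(\omega,z),\qquad \mathrm{exc}(\omega)=R(\omega)-\min_{\|u\|\le1}R(u).$$

We specify a *link* by a differentiable convex function $\Psi\ge0$ on $E$ with $\Psi(0)=0$. The weights are $\omega=\nabla\Psi(\theta)$, so $\nabla\Psi$ is the map $f^{-1}$ of [WJ97]. It need not be component-wise or invertible. The link has *radius* $\rho$ if $\|\nabla\Psi\|\le\rho$. In our lower bounds $\rho\ge1$ is arbitrary and affects only the dimension. The CT batch update is

$$\dot\theta_t\in-\partial L(\omega_t),\qquad \omega_t=\nabla\Psi(\theta_t),\qquad\theta_0=0. \tag{1}$$

Absolutely continuous solutions exist [AC84], and our statements hold for all of them. A learning rate, constant or adaptive, only reparameterizes time. The DT update is $\theta_{t+1}\in\theta_t-\eta_t\,\partial L(\omega_t)$. Its on-line version replaces $L$ by the loss of the current trial.

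Our point of comparison is a Hilbert space with the identity link. Runs of (1) on samples that differ in one example stay within $2T/m$ of each other up to time $T$. The stability argument of [BE02, HRS16, BFGT20] then gives

$$\mathbf E\,\mathrm{exc}(\omega_T)\le \frac1{2T}+\frac{2T}m=\frac2{\sqrt m}\qquad\text{for }T=\sqrt m/2 .$$

Cutting this link off at radius $T$ changes nothing. So here one link is optimal both on-line and in batch.

On-line, this success extends to other norms. The $p$-norm links are due to [GLS97], and Srebro, Sridharan and Tewari [SST11] proved that a suitable link is nearly optimal for every pair of dual norms (see also [GSJ24]). Call a family of links, one for each $E$, an *on-line link* if its radii are bounded and its relative loss in $k$ trials, with $\eta$ tuned to $k$, is $o(k)$ uniformly in $E$.

Call $Y$ *nearly Euclidean* if it has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon>0$. Its $n$-dimensional subspaces are then within a factor $n^{o(1)}$ of Euclidean [TJ89], so a linear link loses only that factor. Among the spaces $L_q$ and the Schatten classes $S_q$, only $q=2$ qualifies. Our main result (Theorem 5) says that if $Y$ is not nearly Euclidean, then for every $m$, on a suitable $E$, each link has a problem on which

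$$\inf_{t\ge0}\ \mathrm{exc}(\omega_t)\ \ge\ \frac{c}{\ln 2\kappa}$$

with constant probability. Here $\kappa$ is at most the number of trials the link needs on-line to reach average relative loss $1/8$. Table 1 collects the consequences.

**Table 1:** Dimension-free excess risk. In the last column $Y$ has an on-line link, and $r\ge2$ is the exponent of Section 3.

| Update | Hilbert space | $Y$ not nearly Euclidean |
|---|---|---|
| On-line, one pass, averaged | $\Theta(m^{-1/2})$ | $O(m^{-1/r})$ (known) |
| Batch, on-line link, any stopping rule | $\Theta(m^{-1/2})$ | $\Omega(1)$ (Theorem 5) |
| Batch, best link, time fixed in advance | $\Theta(m^{-1/2})$ | $\Omega(1/\ln m)$ and $O((\ln m)^{-1/r})$ (Theorem 8) |
| Batch, best link, data-dependent stopping | $\Theta(m^{-1/2})$ | $O(m^{-1/r})$ (Theorem 4) |

Earlier lower bounds for batch methods are Euclidean. They use either a limited number of steps [AKL21, ACKL21] or very accurate minimization of the training loss [SSSS10, BL26], and a well-stopped CT run avoids both. For nonlinear links, a single step can be expansive [AFKT21], which led Attia and Koren [AK22] to add a regularizer. The closest work is that of Vansover-Hager, Schliserman, Schlisselberg and Koren [VSSK26]. They prove exponential sensitivity to the initial point for the entropic link and for a specially constructed link. Sensitivity does not by itself imply excess risk, and it leaves open whether another link would do better. The positive results of [VKR20, Tel22] concern linear prediction, where uniform convergence is available.

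Section 2 develops the properties of links that we need. Section 3 derives the batch link, Section 4 proves the main lower bound, and Section 5 treats fixed stopping times.

## 2 Properties of link functions

Let $\Phi$ be the convex conjugate of $\Psi$, and put $V_t(u)=\theta_t\cdot u-\Psi(\theta_t)$. This is the progress $\Delta(u,\omega_0)-\Delta(u,\omega_t)$ in the distance function of the link. The first lemma restates two results of [WJ97] without smoothness assumptions.

**Lemma 1** *Along (1), $\dot V_t(u)\ge L(\omega_t)-L(u)$, and $L(\omega_t)$ is nonincreasing. Hence*

$$t\,\big(L(\omega_t)-L(u)\big)\le V_t(u)\le\Phi(u). \tag{2}$$

**Proof** We have $\dot V_t(u)=-\dot\theta_t\cdot(\omega_t-u)\ge L(\omega_t)-L(u)$ by convexity. Suppose $L(\omega_t)>L(\omega_s)$ with $s<t$, and move $s$ to the last time before $t$ with the same loss. Then $V(\omega_s)$ increases strictly on $[s,t]$. This is impossible, since $\theta_s$ maximizes $\theta\cdot\omega_s-\Psi(\theta)$. ■

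Say that a link has *steepness* at most $\kappa\ge1$ if for some $a>0$

$$\Psi(\theta)\le\|\theta\|/4\ \text{ for }\|\theta\|\le a,\qquad \Psi(\theta)\ge\|\theta\|/2\ \text{ for }\|\theta\|\ge\kappa a .$$

**Lemma 2** *Let $k$ be even. Suppose that, for some constant $\eta$, the on-line DT update has relative loss at most $k/8$ against the unit ball on all sequences of $k$ linear losses of norm at most 1. Then its link has steepness at most $k$.*

**Proof** Let $\|x\|=1$. On the constant loss $-\omega\cdot x$, the relative loss is at least $k-\Psi(k\eta x)/\eta$. So $\Psi(k\eta x)\ge 7k\eta/8$. If the losses alternate between $-\omega\cdot x$ and $\omega\cdot x$, each pair of trials costs $\nabla\Psi(\eta x)\cdot x\ge\Psi(\eta x)/\eta$. So $\Psi(\eta x)\le\eta/4$. Since $\Psi(sx)/s$ is nondecreasing in $s>0$, we may take $a=\eta$. ■

We use two published theorems on Banach spaces.

**(MP)** [MP76, Kri76] If $Y$ is not nearly Euclidean, there is $q\in(1,\infty)$, $q\neq2$, such that for every $n$ some $n$-dimensional $E\subset Y$ has coordinates in which $\|\theta\|_E\le\|\theta\|_q\le1.01\|\theta\|_E$. The usual statement also allows $q=1$ and $q=\infty$. In those cases $q=3/2$ works, because $\ell_{3/2}$ is finitely representable in $\ell_1$ and in $\ell_\infty$.

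**(ORS)** [ORS93, second stabilization principle] Given $q$, $N$, $\delta>0$ and a Lipschitz constant, there is $n$ such that every function on $\ell_q^n$ with that Lipschitz constant varies by less than $\delta$ on the unit sphere of some subspace spanned by $N$ disjointly supported vectors. Such a subspace is isometric to $\ell_q^N$.

Two operations on a link preserve lower bounds. *Rescaling* replaces $\Psi$ by $\Psi(a\theta)/a$ and only changes the unit of time. *Restriction* replaces $E$ by a subspace $E'$. If the loss depends only on $\omega|_{E'}$, then $\theta_t$ stays in $E'$ and follows (1) for the link $\Psi|_{E'}$. Comparison vectors extend from $E'$ to $E$ by the Hahn–Banach theorem.

In the rest of this section the norms are those of $\ell_q$ and its dual. Let $\varphi(s)=|s|^{q-1}\mathrm{sgn}(s)$, applied component-wise. Call a link on $\ell_q^n$ *$(\rho,\kappa)$-admissible* if it has radius $\rho$ and, for some $a>0$,

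$$\Psi(\theta)\le a/4\ \text{ for }\|\theta\|\le a,\qquad\Psi(\theta)\ge0.49\|\theta\|\ \text{ for }\|\theta\|\ge2\kappa a. \tag{3}$$

A link of radius $\rho$ and steepness at most $\kappa$ on a space $E$ from (MP) is $(\rho,\kappa)$-admissible. Put

$$\gamma=\frac1{20(4+\log_2\kappa)} .$$

**Lemma 3** *For all $N,\delta,\rho,\kappa$ there is $n$ with the following property. Every $(\rho,\kappa)$-admissible link on $\ell_q^n$ can be restricted to a copy of $\ell_q^N$ and rescaled so that, for some $b\in[1/3,1/2]$, the weights $\omega=\nabla\Psi(\theta)$ satisfy:*

*(i) $\|\omega\|\le b-\gamma$ if $\|\theta\|\le1$;*

*(ii) $\|\omega\|\ge b+\gamma$ if $\|\theta\|\ge4$;*

*(iii) $\big\|\,\omega-\|\omega\|\,\varphi(\theta/\|\theta\|)\,\big\|\le\delta$ if $\|\theta\|\le6$ and $\|\omega\|>0.3$.*

**Proof** Rescale so that $a=1$, and let $\delta'>0$ be small. Apply (ORS) successively to $\theta\mapsto\Psi(s\theta)$, for $s$ in a fine grid of $[0,12\kappa]$. This gives a copy of $\ell_q^N$ on which $\Psi$ varies by at most $\delta'$ over each sphere of radius at most $12\kappa$. Restrict to it, fix a unit vector $x$, and let $F(s)=\Psi(sx)$.

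Let $f_j$ be the slope of $F$ between $2^j$ and $2^{j+1}$. By (3) and convexity, $f_{-2}\le1/3$, and $f_j\ge0.49$ for $j=\lceil\log_22\kappa\rceil$. There are at most $4+\log_2\kappa$ increments in between. So some interval $[f_j,f_{j+1}]$ meets $[1/3,0.49]$ in an interval of length at least $3\gamma$. Let $b$ be the midpoint of that interval, and let $\alpha=2^j\in[1/4,2\kappa]$.

If $\|\theta\|\le\alpha$ and $e$ is a unit vector, then

$$\omega\cdot e\le\frac{\Psi(\theta+\alpha e)-\Psi(\theta)}\alpha\le\frac{F(\|\theta\|+\alpha)-F(\|\theta\|)+2\delta'}{\alpha}\le f_j+8\delta' .$$

If $\|\theta\|\ge4\alpha$, then $\|\omega\|$ is at least the slope of $\Psi$ between radii $2\alpha$ and $4\alpha$ on the ray through $\theta$. This slope is at least $f_{j+1}-4\delta'$.

Finally, let $\|\theta\|\le6\alpha$ and $\|\omega\|>0.3$. Since $0\le\Psi\le1/4$ on the unit ball, we must have $\|\theta\|>1/6$. Every $\theta'$ of the same norm as $\theta$ satisfies $\omega\cdot(\theta'-\theta)\le\delta'$. Therefore $\omega\cdot\theta/\|\theta\|\ge\|\omega\|-6\delta'$. The only norming functional of $\theta$ is $\varphi(\theta/\|\theta\|)$, so compactness gives the estimate in (iii) when $\delta'$ is small. Rescaling by $\alpha$ completes the proof. ■

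## 3 Derivation of a batch link from an on-line link

Call a continuous convex function $g$ on the unit ball of $E^*$ *$(r,D)$-convex*, where $r\ge2$, if $0=g(0)\le g\le1$ and

$$g(v)\ge g(u)+g'(u;v-u)+\|v-u\|^r/D .$$

Here $g'$ is the directional derivative. Whenever $Y$ has an on-line link, such functions exist with $r$ and $D$ independent of $E$ [Pis75, SST11]. The link conjugate to $g$ has average relative loss at most $2(D/m)^{1/r}$ in $m$ trials.

For $J\ge1$, define the *exponentiated link* $\Psi$ as the conjugate of

$$\Phi=e^{Jg}-1\ \text{ on the unit ball},\qquad\Phi=\infty\ \text{ elsewhere}. \tag{4}$$

Since $\Phi$ is strictly convex, $\Psi$ is a link of radius 1. The bounds $\|\omega\|^r/D\le\Phi(\omega)\le e^J$ show that its steepness is at most $4^rDe^J$.

**Theorem 4** *Let $g$ be $(r,D)$-convex and $\lambda=(D/m)^{1/r}$. With the link (4), run either of the following on the training loss $L$:*

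- *the DT update for $\lceil4Jm(2J)^r\rceil$ steps, with $\eta_t=hJe^{Jg(\omega_t)}$ and $h=(\lambda/2J)^{r-1}/D$;*
- *the CT update up to time $Je^J/\lambda$.*

*Let $\hat\omega$ be the visited point with the least value of $L+\lambda g$. Then*

$$\mathbf E\,\mathrm{exc}(\hat\omega)\le2(D/m)^{1/r}+(2D/J)^{1/r}.$$

Taking $J=m$ recovers the on-line rate in polynomially many steps. The proof compares the trajectory with the regularization path, an idea used for gradient descent in [JDST20].

**Proof** Let $u_\tau$ minimize $\tau L+g$ on the unit ball. Then

$$(\tau L+g)(v)\ge(\tau L+g)(u_\tau)+\|v-u_\tau\|^r/D. \tag{5}$$

Adding (5) for two samples shows that replacing one example moves $u_\tau$ by at most $(D\tau/m)^{1/(r-1)}$. For $u=u_{1/\lambda}$ this equals $\lambda$. The usual exchange of one example [BE02, SSSS10] gives $\mathbf E[R(u)-L(u)]\le\lambda$, and hence $\mathbf E\,\mathrm{exc}(u)\le2\lambda$.

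If $\omega=\nabla\Psi(\theta)$, then $\theta\in\partial\Phi(\omega)$. So for $v$ in the ball,

$$\theta\cdot(v-\omega)\le Je^{Jg(\omega)}\big(g(v)-g(\omega)-\|v-\omega\|^r/D\big). \tag{6}$$

Since $V_t(v)=\theta_t\cdot(v-\omega_t)+\Phi(\omega_t)$, it follows that

$$V_t(v)+1\le e^{Jg(\omega_t)}\big(1+Jg(v)-Jg(\omega_t)\big). \tag{7}$$

In particular, $V_t(v)\ge-1$ implies $g(\omega_t)\le g(v)+1/J$.

Consider the DT update. Put $\varepsilon=\lambda/2J$ and $s=\|\omega_{t+1}-\omega_t\|$. By (6) and convexity of the exponential,

$$\Phi(\omega_{t+1})-\Phi(\omega_t)-\theta_t\cdot(\omega_{t+1}-\omega_t)\ge\eta_ts^r/(hD).$$

By conjugacy, the additional DT term is therefore

$$\Psi(\theta_{t+1})-\Psi(\theta_t)-\omega_t\cdot(\theta_{t+1}-\theta_t)\le\eta_t\big(s-s^r/\varepsilon^{r-1}\big)\le\eta_t\varepsilon .$$

Thus $V_{t+1}(u)\ge V_t(u)+\eta_t(L(\omega_t)-L(u)-\varepsilon)$. Also (7) gives $V_t(u)+1\le2\eta_t/h$. As long as $L(\omega_t)>L(u)+\lambda/J$, each step multiplies $V_t(u)+1$ by at least $1+h\varepsilon/2$. This quantity starts at 1 and never exceeds $e^J$. So $L(\omega_t)\le L(u)+\lambda/J$ occurs within $4J/(h\varepsilon)=4Jm(2J)^r$ steps. In CT it occurs by time $Je^J/\lambda$, by Lemma 1.

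At the first such time $V_t(u)\ge0$, so $g(\omega_t)\le g(u)+1/J$. Hence $\hat\omega$ minimizes $L/\lambda+g$ to within $2/J$. By (5), $\|\hat\omega-u\|\le(2D/J)^{1/r}$. ■

## 4 Lower Bounds for Every Link Function

We now show that the exponential in (4) cannot be avoided.

**Theorem 5** *If $Y$ is not nearly Euclidean, there is $c>0$ with the following property. For all $m,\rho,\kappa$ there is a finite-dimensional $E\subset Y$ such that every link on $E$ of radius $\rho$ and steepness at most $\kappa$ has a problem on which, with probability at least $1/3$, every solution of (1) satisfies*

$$\mathrm{exc}(\omega_t)\ge\frac c{\ln2\kappa}\qquad\text{for all }t\ge0 .$$

*The excess risk of this problem is nowhere negative, so the bound with $c/3$ holds in expectation under any stopping rule.*

By (MP), the theorem follows from the next statement.

**Proposition 6** *Let $q\in(1,\infty)$, $q\ne2$. There is $c_q>0$ such that for all $m,\rho,\kappa$ and all large $n$, every $(\rho,\kappa)$-admissible link on $\ell_q^n$ has a problem with these properties. The loss is nonnegative, and some vector of norm at most $0.9$ has risk zero. With probability at least $1/3$, every solution of (1) has $R(\omega_t)\ge c_q\gamma$ for all $t$.*

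We first describe the idea. As in [SSSS10], an example is a random set of indices, and the sample misses exactly one index. This leaves a tiny signal in $\theta$. For $q\ne2$, the response of $\varphi(A+s)$ to a signal $s$ depends on the bias $A$. We copy the signal into a block of coordinates while that block responds weakly, and then change its bias so that it responds strongly. Each repetition enlarges the signal by a fixed factor. A clock coordinate, a device also used in [VSSK26], lets a single convex loss carry out all these steps in order. Finally the enlarged signal activates a part of the loss that no training example contains.

**Proof**

*Examples and coordinates.* Let $M=2^m$, and let $z$ be a uniformly random subset of $\{1,\dots,M\}$. With probability $(1-1/M)^{M-1}>1/3$, exactly one index lies in none of $z_1,\dots,z_m$. Assume this event and call that index $*$.

Our copy of $\ell_q^N$ is the $\ell_q$-sum of an *anchor* coordinate, a *clock* coordinate, $M$ *seed* coordinates and $K$ *registers*. Each register is $L_q(\{-1,1\}^M)$ with the uniform probability measure, and $\chi_1,\dots,\chi_M$ are its coordinate functions. Put $\sigma=\gamma^{1/(q-1)}/100$ and write

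$$\theta=(\theta[0],\sigma\xi),\qquad\omega=(\omega[0],\omega'),$$

where $[0]$ denotes the anchor. The vector $\xi$ has clock $y$, seeds $\xi[1],\dots,\xi[M]$ and registers $\xi^1,\dots,\xi^K$. For a dual vector $v$ with the same parts, let $u$ be its clock, and define the norm-one functionals

$$a^i=\mathbf E\,v^i,\qquad x^i_k=\mathbf E[\chi_kv^i]\quad(i\le K),\qquad x_k^{K+1}=v[k].$$

*Constants.* The following depend only on $q$. Set

$$\Lambda=5^{q-1},\qquad C=(4\Lambda)^{1/(q-1)},\qquad Q=4C^2,\qquad B=Q^{q-1}.$$

Choose $\Gamma$ so large that

$$8\Lambda CQ^j\Gamma^{-j}\le\tfrac12(2B)^{-j-1}\quad(j\ge1),\qquad 2Q\sum_{j\ge1}\Gamma^{-j}\le\tfrac14. \tag{8}$$

Let $\nu=\Gamma^{-6}/(2Q)$ and $s_i=\Gamma^{-6i-1}/(QW)$, where $W\ge2Q$ is fixed below.

We shall evaluate the functionals at vectors of the form

$$v=\lambda\varphi(\xi)+e,\qquad \Lambda^{-1}\le\lambda\le\Lambda,\qquad\|e\|\le8\delta\sigma^{1-q}. \tag{9}$$

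The number $\delta$ is chosen last, so small that $e$ fits within the finitely many positive margins below.

Suppose $\xi^i=A+s\chi_*$ with $0\le s\le Qs_i$. This function takes at most two values. So, up to the error $e$,

$$a^i=\lambda\frac{\varphi(A+s)+\varphi(A-s)}2,\qquad x_*^i=\lambda\frac{\varphi(A+s)-\varphi(A-s)}2,\qquad x^i_k=0\quad(k\ne*). \tag{10}$$

Call the register *biased* if $Ws_i\le A\le QWs_i$, and *centered* if $|A|\le s_i/2$. In the biased case, the mean value theorem shows that $x_*^i$ is at most of order $W^{q-2}s_i^{q-1}$. In the centered case it is at most of order $s_i^{q-1}$. In both cases it is also at least of that order when $s\ge s_i/2$. Let $C_1\ge1$ bound the implied factors in both directions. It does not depend on $W$.

Call the register *loud* if it is biased and $q>2$, or centered and $q<2$. Call it *quiet* in the other of the two states. Put

$$X_i=\max(1,W^{q-2})\,s_i^{q-1}/C_1\le1 .$$

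Since $q\ne2$, we can choose $W$ with $C_1^2W^{-|q-2|}\le\nu\Gamma^{-6(q-1)}/4$. Then

$$\text{loud and }s\ge s_i/2\ \Longrightarrow\ x^i_*\ge X_i,\qquad\quad\text{quiet}\ \Longrightarrow\ x^i_*\le\nu X_{i+1}/4. \tag{11}$$

The remaining parameters depend on $m,\rho,\kappa$. Choose $\varepsilon>0$ with $\varepsilon M\le\min(\gamma/4\rho,\ \sigma/20)$. Then choose $K$ so large that

$$s_{K+1}\le\frac{\varepsilon}{20m\sigma},\qquad 2\Lambda X_{K+1}\le\Big(\frac\varepsilon{40m\sigma}\Big)^{q-1}. \tag{12}$$

This fixes $N$. Choose $\delta$, and apply Lemma 3 to obtain $b$.

*The loss.* For $i=1,\dots,K$, define functions $H_j(v)$ and numbers $d_j$ by the following table, in which

$$\mathrm{copy}_i=\max\Big(0,\ \max_k\big(\nu x_k^{i+1}-x^i_k-\nu X_{i+1}/2\big)\Big).$$

| $j$ | $(H_j,\ d_j)$ for $q>2$ | $(H_j,\ d_j)$ for $q<2$ |
|---|---|---|
| $6i+1$ | $(0,\ 0)$ | $(-a^i,\ Ws_i)$ |
| $6i-1$ | $(\mathrm{copy}_i,\ s_i)$ | $(\mathrm{copy}_i,\ s_i)$ |
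| $6i-3$ | $(-a^i,\ Ws_i)$ | $(\max(0,a^i),\ QWs_i)$ |

For the other $j\in\{0,\dots,6K+2\}$, put $H_j=0$ and $d_j=0$. Each $H_j$ is convex and 2-Lipschitz, with $H_j(0)=0$, and $d_j\le\Gamma^{-j}$. With $\beta_j=2CQ^jd_j$, let

$$G_j(v)=\sum_{l=1}^j2^{-l}(B^{-l}-u)+\beta_jH_j(v),$$

$$G(v,z)=\max\Big(\max_{0\le j\le6K+2}G_j(v),\ \max_{k\in z}\big(x^1_k-X_1/2\big)\Big).$$

We call the terms indexed by $k\in z$ the *traps*.

The function $G(\cdot,z)$ is a maximum of finitely many affine functions $\alpha+\zeta\cdot v$ with $|\alpha|\le1$ and $\|\zeta\|\le2$. One of them is $G_0=0$. Let $\hat G(\omega,z)$ be the maximum of the corresponding linear functions $(\sigma^{q-1}\alpha\,\omega[0]+\zeta\cdot\omega')/100$. Then

$$0\le\hat G\le\frac{\gamma|\omega[0]|+2\|\omega'\|}{100}, \tag{13}$$

and for $\omega[0]>0$,

$$\hat G=\frac{\sigma^{q-1}\omega[0]}{100}\,G(v,z),\qquad\text{where } v=\frac{\omega'}{\sigma^{q-1}\omega[0]} . \tag{14}$$

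The loss is

$$\ell(\omega,z)=\max\Big(b-\omega[0]+\varepsilon\sum_{k=1}^M\Big(\mathbf 1_{k\in z}-\frac1{10m}\Big)\omega[k],\ \ \hat G(\omega,z)\Big).$$

Its first entry is the *anchor term*. The seeds contribute at most $\gamma/4$ to that term in absolute value. The loss is convex, nonnegative and 2-Lipschitz. Halving it only changes the unit of time and the constant $c_q$, so we analyze $\ell$ itself. It vanishes for every $z$ at the vector with anchor $1/2$, clock $\sigma^{q-1}$ and all other coordinates zero.

Call an affine term *active* if it attains the maximum for some training example. Then $-\dot\theta$ is a convex combination of active gradients, with total weight $1/m$ for each example. We choose these weights measurably in time.

*Step 1: the start.* Whenever $\|\omega\|\le0.3$, the anchor term is at least $0.03$, and by (13) it strictly exceeds $\hat G$.

Consider the straight path driven by the average anchor gradient for $0\le t\le1/2$. On it $\|\theta\|\le1$. If $\|\omega\|>0.3$ at a point of this path, then (iii) gives $\|\omega'\|\le(\varepsilon M)^{q-1}+\delta\le2\gamma$. By (i) the anchor term is at least $3\gamma/4$, and again it strictly exceeds $\hat G$.

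By continuity, every solution follows this path up to time $1/2$. We also record that

$$R(\omega_t)\ge\gamma/2\qquad\text{if }t\le1/2\text{ or }\|\omega_t\|\le0.3. \tag{15}$$

Let $[1/2,t_1)$ be the maximal interval on which $1/3<\theta[0]<5$, $\|\xi\|<1$, and no trap is active. Steps 2–4 take place on this interval, and will show that $t_1=\infty$.

*Step 2: the clock.* Suppose $\|\omega\|>0.3$. Since $(\theta[0]/\|\theta\|)^{q-1}\ge1-(3\sigma)^q\ge1-0.03\gamma$, property (iii) gives

$$\omega[0]\ge(1-0.03\gamma)\|\omega\|-\delta\ge1/4. \tag{16}$$

It also gives $\|\omega'-\omega[0]\varphi(\sigma\xi/\theta[0])\|\le2\delta$. So the vector $v$ of (14) has the form (9), with $\lambda=\theta[0]^{1-q}$. This holds in particular whenever a term of some $G_j$ is active.

Now $\|v\|\le2\Lambda$, so (8) gives $|\beta_jH_j(v)|\le\frac12(2B)^{-j-1}$. Of two consecutive functions $H_j$, at most one is nonzero. Comparing an active $G_j$ with $G_{j-1}$ gives $u\le\frac32B^{-j}$, and comparing it with $G_{j+1}$ gives $u\ge\frac12B^{-j-1}$. By (9),

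$$G_j\text{ active}\quad\Longrightarrow\quad Q^{-j-1}/C\le y\le CQ^{-j}. \tag{17}$$

The upper bound is omitted for $j=0$, and the lower bound for $j=6K+2$.

Let $100\sigma\mu_j(t)$ be the total weight of the terms of $G_j$ in $-\dot\theta$. Then $\dot y=\sum_j(1-2^{-j})\mu_j$, and $H_j$ contributes an element of $-\beta_j\mu_j\,\partial H_j(v)$ to $\dot\xi$. Thus $y$ is nondecreasing from 0, and $y\le C/Q\le1/4$.

Call $\beta_j\int\mu_j\,dt$ the *dose* of $H_j$. For odd $j$, (17) gives $\int\mu_j\,dt\le2CQ^{-j}$. While $y$ crosses $(CQ^{-j-1},Q^{-j}/C)$, only $G_j$ moves the clock, and this interval has length at least $Q^{-j}/(2C)$. Therefore

$$\text{the dose of }H_j\text{ is always at most }Qd_j,\text{ and is at least }d_j\text{ once }y>CQ^{-j}. \tag{18}$$

The intervals (17) for different odd $j$ are disjoint. So the $H_j$ act one at a time, in decreasing order of $j$, and each finishes before the next begins.

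*Step 3: the anchor and the seeds.* Let $\tau_t$ be the integral up to time $t$ of the total weight of the anchor terms. The other terms change $\theta[0]$ by at most $\sigma^q\int\sum_{j\ge1}\mu_j\,dt\le2\sigma^qy\le0.01$. So $|\theta[0]-\tau_t|\le0.01$.

If $\theta[0]\ge4$, then (ii) and (16) give $\omega[0]\ge b+\gamma/2$. The anchor terms are then negative and inactive. Hence

$$1/2\le\tau_t\le4.01,\qquad0.49\le\theta[0]\le4.02 .$$

The clock contributes at most $1/4$ to $\|\xi\|$. So do the anchor terms, by the choice of $\varepsilon$, and so do all the $H_j$ together, by (8) and (18). Hence $\|\xi\|\le3/4$.

Apart from the anchor terms, only $\mathrm{copy}_K$ moves the seeds. It lowers each by at most $\nu Qs_K=s_{K+1}/2$. Every $k\ne*$ lies in a training example, whose anchor term was the only active term of that example up to time $1/2$. Therefore

$$\sigma\xi[k]\le-\frac\varepsilon{2m}+\frac{4.01\,\varepsilon}{10m}<0\quad(k\ne*),\qquad\xi[*]\ge\frac\varepsilon{20m\sigma}-\frac{s_{K+1}}2 .$$

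By (9) and (12),

$$x^{K+1}_*\ge X_{K+1},\qquad x_k^{K+1}\le\|e\|\quad(k\ne*). \tag{19}$$

*Step 4: the registers.* We prove by downward induction on $i$ that $\xi^i$ stays of the form $A+s\chi_*$, and that after $H_{6i-3}$ it is loud with $s_i\le s\le Qs_i$.

Register $i$ is zero until $H_{6i+1}$ acts. By (18), it is quiet with $s=0$ when $\mathrm{copy}_i$ begins.

Suppose that so far only the term $k=*$ of $\mathrm{copy}_i$ has acted, with dose $d\le Qs_i$. Then register $i$ is still quiet and has $s=d$. If $i<K$, the coefficient of $\chi_*$ in register $i+1$ has fallen by $\nu d\le s_{i+1}/2$, so it is still at least $s_{i+1}/2$. Now apply (10) and (11), or (19) when $i=K$. The term $k=*$ of $\mathrm{copy}_i$ is at least $\nu X_{i+1}/4$, and every term $k\ne*$ is at most $-\nu X_{i+1}/4$. These margins are uniform in $\lambda$, so the signs persist for nearby $\xi$. Hence only the term $k=*$ ever acts. By (18), $\mathrm{copy}_i$ ends with $s_i\le s\le Qs_i$.

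The function $H_{6i-3}$ changes only $A$. If $q>2$, it makes the register biased, by (18). If $q<2$, then by (10) the sign of $a^i$ equals that of $A$ whenever $|A|\ge s_i/2$. So $A$ falls by the full dose while $A>s_i/2$, never rises, and cannot fall below $-s_i/2$. The dose reaches $QWs_i$, so the register ends centered. In both cases it is loud, and the induction is complete.

In particular, (10) gives $x^1_k<X_1/2$ for $k\ne*$. No training example contains $*$. So the training traps are strictly negative when $\|\omega\|>0.3$, and strictly below the anchor term otherwise. Together with Step 3, this shows that the conditions defining $t_1$ would hold strictly at a finite $t_1$. Hence $t_1=\infty$.

*Step 5: the risk.* By (15), we may assume $t>1/2$ and $\|\omega_t\|>0.3$. Then (14) and (16) give $\ell(\omega_t,z)\ge\sigma^{q-1}G(v,z)/400$.

If $y\le CQ^{-3}$, then (9) gives $u\le1/(2B)$, so $G\ge G_1\ge1/(4B)$. If $y>CQ^{-3}$, every $H_j$ has finished, so $x_*^1\ge X_1$ by (11). A fresh example contains $*$ with probability $1/2$, and then $G\ge X_1/2$. In both cases

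$$R(\omega_t)\ge\frac{100^{1-q}\min(1/B,\,X_1)}{1600}\,\gamma ,$$

and the coefficient of $\gamma$ depends only on $q$. ■

**Corollary 7**

- *If $Y$ has an on-line link whose worst-case expected excess risk under (1), for some stopping rule, tends to zero as $m\to\infty$ uniformly in $E$, then $Y$ is nearly Euclidean.*
- *If $Y$ has an on-line link and is not nearly Euclidean, then reaching expected excess risk $\varepsilon$ by (1), with dimension-free sample size and radius, requires steepness $\exp(\Omega(1/\varepsilon))$. Steepness $\exp(O(\varepsilon^{-r}))$ suffices.*

**Proof** An on-line link has bounded steepness by Lemma 2. The first part and the lower bound in the second now follow from Theorem 5. For the upper bound, use Theorem 4 with $m$ and $J$ of order $\varepsilon^{-r}$. ■

## 5 Stopping Times Fixed in Advance

Theorem 4 chooses its stopping time from the data, while the identity link in a Hilbert space does not need to. We show that outside the nearly Euclidean case this difference cannot be removed, however steep the link.

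**Theorem 8**

- *If $Y$ is not nearly Euclidean, there is $c>0$ such that for all $m\ge2$ and $\rho$, some $E\subset Y$ has the following property. For every link on $E$ of radius $\rho$ and every $T>0$, there is a problem with $\mathbf E\,\mathrm{exc}(\omega_T)\ge c/\ln m$.*
- *If $g$ is $(r,D)$-convex, then the link (4), with $T=m^{1/(4r)}$ and $J=\frac12\ln T$, has $\mathbf E\,\mathrm{exc}(\omega_T)=O((\ln m)^{-1/r})$ as $m\to\infty$. The constant depends only on $r$ and $D$.*

**Proof** For the first part, take $E$ from (MP) with $n$ large, use the $\ell_q$ norm, and rescale so that $T=1$.

Suppose $\Psi(x)<0.49$ for some unit vector $x$. On the loss $-\omega\cdot x/4$ we have $\theta_1=x/4$, and convexity gives $\omega_1\cdot x\le\frac43\Psi(x)\le\frac23$. The best comparison vector has $u\cdot x\ge0.99$, so the excess risk is at least $1/13$. We may therefore assume $\Psi(\theta)\ge0.49\|\theta\|$ for $\|\theta\|\ge1$.

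Let $b=1/128$ and $a=b/(16m^2)$. By (ORS), we can restrict to a copy of $\ell_q^N$, with $N$ as large as we need, on whose sphere of radius $a$ either $\Psi\le a/4$ everywhere or $\Psi\ge a/5$ everywhere. In the first case the link is $(\rho,1/a)$-admissible, and Proposition 6 gives the bound.

In the second case $\Phi(u)\le a/5$ for $\|u\|\le1/5$, so the update minimizes the training loss very accurately. We use a variant of the construction of Burla and Livni [BL26]. Let $z$ be uniform on $\{1,\dots,2m\}$, and let $\pi$ range over the empirical distributions of samples of size $m$. Split the weights into $y\in\mathbf R^{2m}$ and one coordinate $v[\pi]$ for each $\pi$. The loss is $\ell/4$, where

$$\ell(\omega,z)=-y[z]+\max_\pi\Big(\pi\cdot y-b\|\pi\|_2^2+\frac b{m^2}\big(\tfrac18-v[\pi]\big)_+\Big)+\max_{\pi:\,\pi[z]=0}\big(v[\pi]\big)_+ .$$

Write $L$ and $R$ for the training loss and risk of $\ell$, and $\hat\pi$ for the empirical distribution of the sample. Taking $\pi=\hat\pi$ in the first maximum gives

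$$L(\omega)\ge-b\|\hat\pi\|_2^2+\frac b{m^2}\big(\tfrac18-v[\hat\pi]\big)_+ .$$

Let $u$ have $y=2b\hat\pi$, $v[\hat\pi]=1/8$, and all other coordinates zero. Then $\|u\|\le1/5$. Since $\|\pi-\hat\pi\|_2^2\ge2/m^2$ for $\pi\neq\hat\pi$, we have $L(u)=-b\|\hat\pi\|_2^2$.

By (2), $L(\omega_1)\le L(u)+4a/5$, which forces $v[\hat\pi]\ge1/16$. At least half of all examples have $\hat\pi[z]=0$, and the first maximum is at least $\max_zy[z]-b$. So $R(\omega_1)\ge1/32-b$, while $R(0)\le b$. The excess risk of $\ell/4$ is thus at least $1/256$ for every sample.

For the second part, let $u_\tau$ be as in (5). We claim that some $\tau\in[0,T]$ satisfies

$$L(\omega_T)\le L(u_\tau)\qquad\text{and}\qquad V_T(u_\tau)\ge-1 .$$

If $L(\omega_T)\le L(u_T)$, take $\tau=T$, since (2) and (5) give $V_T(u_T)\ge g(u_T)-g(\omega_T)\ge-1$. Otherwise $L(u_T)<L(\omega_T)\le L(0)=L(u_0)$. By continuity some $\tau$ has $L(u_\tau)=L(\omega_T)$, and then $V_T(u_\tau)\ge0$.

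By (7) and (5), the claim gives $\|\omega_T-u_\tau\|\le(D/J)^{1/r}$. Using (2) once more,

$$\mathbf E\,\mathrm{exc}(\omega_T)\le\frac{e^J}T+2(D/J)^{1/r}+\mathbf E\sup_{\tau\le T}\big(R(u_\tau)-L(u_\tau)\big).$$

The first term is $T^{-1/2}$. For the last we use [BE02, Lemma 9]: if the losses lie in $[0,2]$ and replacing one example changes the loss of the output by at most $\beta$, then the second moment of $R-L$ at the output is at most $2/m+6\beta$. Adding $1-\ell(0,z)$ puts our losses in that range on the unit ball. For fixed $\tau\le T$ we have $\beta=(DT/m)^{1/(r-1)}=O(m^{-1/r})$.

Take a grid of $O(T^2)$ values of $\tau$ with spacing at most $1/T$. The expected maximum over the grid is $O(Tm^{-1/(2r)})=O(1/T)$. By (5), rounding $\tau$ to the grid moves $u_\tau$ by at most $(D/T)^{1/(r-1)}$. So every term other than $2(D/J)^{1/r}$ is polynomially small in $m$. ■

## 6 Conclusion

Outside nearly Euclidean geometry, on-line and batch learning require different link functions. Every on-line link can overfit along its whole CT trajectory. Exponentiating the potential restores the on-line rate, and both the exponential steepness and the data-dependent stopping time are necessary.

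Our lower bounds use piecewise linear losses and very large dimensions, supplied by a Ramsey theorem. They concern the CT update, and hence the limit of small DT steps. We have not treated arbitrary DT step sizes, the exact power of the logarithm in Theorem 8, or nearly Euclidean spaces that are not isomorphic to a Hilbert space.
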